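# A Short Convergence Proof for a Second-Order Method of Minimizing Nonsmooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Abbasov proposed a Newton-type method with exact line search for continuous functions whose increment is approximated, to second order, by a maximum of finitely many quadratics with positive definite matrices. His main theorem states that limit points of the method are stationary. We give a short direct proof, which needs the approximation to be continuous only at the limit point and uses no uniformity of the remainder. We also show by an example that the theorem fails for positive semidefinite matrices.

**Keywords** Nonsmooth analysis · Coexhausters · Newton's method · Exact line search

**Mathematics Subject Classification** 49J52 · 90C30 · 65K05

## 1 Introduction

Newton's method takes its search direction from a quadratic model of the objective. For a nonsmooth objective, a maximum of several quadratics can serve the same purpose. Methods of this kind were developed for minimax problems, for instance by Polak, Mayne and Higgins [1]. The second-order coexhausters of Demyanov and Rubinov [2] provide a general language for such models.

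Abbasov [3] studied the case of a continuous model formed by finitely many quadratics with positive definite matrices. Assuming a bounded level set and a locally uniform remainder, he showed that every limit point of the resulting method is stationary [3, Theorem 4.1]. His proof establishes a fixed decrease of the objective near a nonstationary point. It tracks active indices, intersects four neighborhoods, and takes a step subject to four bounds. It also relies on convergence of the search directions to the direction computed at the limit point, which is asserted there without a separate proof.

Related methods have been analyzed in two main ways. One is to control the model error uniformly, as Dolgopolik [4] does for codifferential descent and Ochs, Fadili and Brox [5] do for Bregman methods. The other is Zangwill's scheme [6], for which one first shows that the solutions of the subproblem are locally bounded and form a closed mapping; see [7] for this approach in the smooth case.

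The proof below needs neither a uniform error estimate nor a preliminary stability result for the subproblem. It works on the single ray determined by a limit of the unit search directions. The objective cannot decrease along this ray, so the model is positive on it, and this forces the solutions of the subproblems to zero.

Two ingredients are borrowed. Passing to the limit in an exact line search is classical [6]. Normalizing a step in order to show that it vanishes is a device from the analysis of block coordinate descent [8]. The closest argument known to us is that of Razaviyayn, Hong and Luo [9, Theorem 4], who apply this device to strictly convex models with the Armijo rule. Their theorem requires a continuously differentiable objective and so does not cover the present setting. Our contribution is to combine the two ingredients into a proof of Abbasov's theorem that uses no external results.

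## 2 Preliminary Information

We keep the standing assumptions of [3]. The function $f:\mathbb R^n\to\mathbb R$ is continuous. For every $x\in\mathbb R^n$ we are given a nonempty finite set $C(x)\subset\mathbb R\times\mathbb R^n\times\mathbb R^{n\times n}$ of triples $[a,v,A]$ with positive definite matrices $A$. The model

$$
\phi_x(y)=\max_{[a,v,A]\in C(x)}\Big(a+\langle v,y\rangle+\tfrac12\langle Ay,y\rangle\Big)
$$

satisfies

$$
f(x+y)=f(x)+\phi_x(y)+o_x(y),\qquad \lim_{\alpha\downarrow0}\frac{o_x(\alpha y)}{\alpha^2}=0\quad\forall y\in\mathbb R^n. \tag{1}
$$

Taking $y=0$ in (1) gives $\phi_x(0)=0$, so $a\le0$ for every triple in $C(x)$. The function $\phi_x$ is strictly convex and coercive, and hence has exactly one minimizer. As in [3], the point $x$ is called *stationary* if

$$
0=\operatorname*{argmin}_{y\in\mathbb R^n}\phi_x(y). \tag{2}
$$

Let $\rho$ be the Hausdorff metric generated by the norm $\max\{|a|,\|v\|,\|A\|\}$. Matching each triple of either set with a nearest triple of the other gives

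$$
|\phi_x(y)-\phi_{x_*}(y)|\le\rho\big(C(x),C(x_*)\big)\,\big(1+\|y\|+\|y\|^2\big).
$$

Thus, if $C$ is continuous at $x_*$ in the Hausdorff metric, then

$$
x_k\to x_*,\quad z_k\to z\quad\Longrightarrow\quad\phi_{x_k}(z_k)\to\phi_{x_*}(z). \tag{3}
$$

## 3 Necessary Condition for a Minimum on a Ray

**Theorem 3.1** *Under the assumptions of Sect. 2, let $\Delta\ne0$ and suppose that $f(x+\alpha\Delta)\ge f(x)$ for all $\alpha>0$. Then $\phi_x(\alpha\Delta)>0$ for all $\alpha>0$.*

*Proof* Since $a\le0$ and $\langle A\Delta,\Delta\rangle>0$ for every triple, the quotient

$$
\frac{\phi_x(\alpha\Delta)}{\alpha}=\max_{[a,v,A]\in C(x)}\Big(\frac a\alpha+\langle v,\Delta\rangle+\frac\alpha2\langle A\Delta,\Delta\rangle\Big)
$$

is strictly increasing in $\alpha>0$. By (1) it is at least $-o_x(\alpha\Delta)/\alpha$, which tends to zero as $\alpha\downarrow0$. Hence it is positive for all $\alpha>0$. □

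In particular, every minimizer of $f$ is stationary, which is [3, Theorem 3.1].

## 4 Convergence of the Minimization Method

The method of [3] starts from a point $x_0$. Given $x_k$, it computes

$$
y_k=\operatorname*{argmin}_{y\in\mathbb R^n}\phi_{x_k}(y).
$$

If $y_k=0$, then $x_k$ is stationary and the method stops. Otherwise it sets

$$
\Delta_k=\frac{y_k}{\|y_k\|},\qquad \alpha_k\in\operatorname*{argmin}_{\alpha}f(x_k+\alpha\Delta_k),\qquad x_{k+1}=x_k+\alpha_k\Delta_k .
$$

The line search may run over $\alpha\ge0$ or over all real $\alpha$. In either case $f(x_{k+1})\le f(x_k)$. (In [3] the variable $y$ of the subproblem carries a scale factor. A positive factor does not change $\Delta_k$.)

If the set $P=\{x: f(x)\le f(x_0)\}$ is bounded, as assumed in [3], then it is compact. Every line search then has a solution, and an infinite sequence of iterates has a limit point. The following statement therefore contains [3, Theorem 4.1].

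**Theorem 4.1** *Under the assumptions of Sect. 2, let $x_*$ be a limit point of an infinite sequence $\{x_k\}$ generated by the method, and let $C$ be continuous at $x_*$ in the Hausdorff metric. Then $x_*$ is stationary.*

*Proof* Choose a subsequence along which $x_k\to x_*$ and the unit vectors $\Delta_k$ converge to a unit vector $\Delta_*$. All limits below are taken along this subsequence.

The values $f(x_k)$ do not increase and $f$ is continuous, so none of them is below $f(x_*)$. Since the line search is exact, for every $\alpha>0$ we have

$$
f(x_*)\le f(x_{k+1})\le f(x_k+\alpha\Delta_k)\longrightarrow f(x_*+\alpha\Delta_*).
$$

By Theorem 3.1, $\phi_{x_*}(\alpha\Delta_*)>0$ for every $\alpha>0$.

Fix $\alpha>0$. By (3), $\phi_{x_k}(\alpha\Delta_k)>0$ for all large $k$ in the subsequence. But the convex function $\phi_{x_k}$ is nonpositive on the segment $[0,y_k]$, because $\phi_{x_k}(y_k)\le\phi_{x_k}(0)=0$. So $\alpha\Delta_k$ lies beyond this segment, that is, $\|y_k\|<\alpha$. As $\alpha$ was arbitrary, $y_k\to0$.

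Passing to the limit in $\phi_{x_k}(y_k)\le\phi_{x_k}(y)$ by (3), we obtain $\phi_{x_*}(0)\le\phi_{x_*}(y)$ for every $y$. This is (2). □

**Remark 4.1** The expansion (1) was applied at one point, $x_*$, and along one ray. This is why the uniformity of the remainder assumed in [3] can be dropped.

The assumptions also force $f$ to be strictly convex, by Schwarz's classical argument with second differences. This fact was not used above, but it sharpens the conclusion.

**Corollary 4.1** *Under the assumptions of Sect. 2, let $P$ be bounded and let $C$ be continuous in the Hausdorff metric. Then $f$ has a unique minimizer, and the method either stops at it or converges to it.*

*Proof* Given $x$ and $\Delta\ne0$, pick a triple $[0,v,A]\in C(x)$. By (1), for small $\alpha>0$,

$$
f(x+\alpha\Delta)+f(x-\alpha\Delta)-2f(x)\ge\alpha^2\langle A\Delta,\Delta\rangle+o(\alpha^2)>0 .
$$

Hence, on any segment, the difference between $f$ and its chord cannot attain its maximum at an interior point. This difference is continuous and vanishes at the endpoints, so it is negative in the interior. Thus $f$ is strictly convex.

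At a stationary point, (1) and (2) show that all directional derivatives of $f$ are nonnegative, so this point is the unique minimizer. If the method does not stop, then by Theorem 4.1 the minimizer is the only limit point of the bounded sequence $\{x_k\}$. □

**Remark 4.2** It is stated without proof in [3, Remark 4.1] that the results extend to positive semidefinite matrices. For the convergence theorem this is false. Jarre and Toint [10] showed that Newton's method with exact line search can fail even for a twice continuously differentiable strictly convex function. The next example gives an elementary failure in the present setting.

**Example 4.1** On $\mathbb R^2$, with coordinates $x=(x^1,x^2)$, let

$$
f(x)=\max\{|x^1|,|x^2|\}=\max_{e\in E}\langle e,x\rangle,\qquad E=\{(\pm1,0),(0,\pm1)\}.
$$

Put $a_e(x)=\langle e,x\rangle-f(x)$. Take a continuous function $\theta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$, and define

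$$
q_x(y)=-1+\frac14\Big(1+\frac{x^1(x^2-1)}{8}\,y^1\Big)^2+\frac14\big(1+y^2\big)^2,
$$

$$
\phi_x(y)=\max\Big\{q_x(y),\ \max_{e\in E}\big(a_e(x)+\theta(a_e(x))\langle e,y\rangle\big)\Big\}.
$$

The five pieces have continuous coefficients and positive semidefinite matrices, and the level sets of $f$ are bounded.

We check the remainder. For $\|y\|\le1/4$, a piece with $a_e(x)=0$ is at least $-1/4$. A piece with $a_e(x)<-1$ is below $-3/4$, with or without the factor $\theta$. The inner maximum therefore equals $f(x+y)-f(x)$ and is at least $-1/4$. Since $q_x(0)=-1/2$, we get $o_x(y)=0$ for all sufficiently small $y$, uniformly for $x$ in any bounded set. So every hypothesis of [3, Theorem 4.1] holds except definiteness.

Let $x=(\sigma c,c)$ with $\sigma=\pm1$ and $1<c\le2$, and put $s=c(c-1)/8\in(0,1/4]$. Then

$$
\phi_x(y)=\max\{q_x(y),\ \sigma y^1,\ y^2,\ -2c\}.
$$

The function $q_x$ attains its minimum value $-1$ only at $y=(-\sigma/s,-1)$, and the other pieces are at most $-1$ there. So this point is the unique minimizer of $\phi_x$.

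The line search minimizes $f(x-t(\sigma,s))=\max\{|c-t|,|c-st|\}$. Its unique solution is $t=2c/(1+s)$, so the next iterate is

$$
(-\sigma c',c'),\qquad c'=c\,\frac{1-s}{1+s}.
$$

Since $c(c+1)<8$, we have $s<(c-1)/(c+1)$, and hence $1<c'<c$.

Starting from $x_0=(2,2)$, the method thus runs forever, and every limit point has the form $x_*=(\sigma c,c)$ with $c\ge1$. No such point is stationary, because $\phi_{x_*}(-t(\sigma,1))=-t<0$ for small $t>0$.

## 5 Conclusions

For continuous models built from finitely many quadratics with positive definite matrices, stationarity of limit points follows from a necessary condition on one ray and a passage to the limit along one subsequence. Active sets, step-size estimates and uniformity of the remainder are not needed. Example 4.1 shows that positive definiteness cannot be weakened to semidefiniteness.
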